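\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Tight Lower Bounds for Merging and Splitting a Minimum 2-Factor in the Hamiltonian $p$-Median Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
In the metric Hamiltonian $p$-median problem, $n$ points must be partitioned into $p$ cycles of least total length. For $p$ up to about $n/5$, Soares and Pereira compute a minimum 2-factor and then either merge its cycles, with ratio 3, or split them, with ratio 2. We determine how far this method can go for $p\le\lceil n/5\rceil$. Both ratios are tight if the choices left open in the algorithm are made arbitrarily. With the best choices, the worst-case ratios are exactly $5/2$ and $5/3$, and simple rules achieve them. The lower bound $5/2$ holds in the Euclidean plane, even if every output cycle is rerouted optimally. No algorithm that only merges the cycles of a minimum 2-factor can guarantee a ratio below 2, and none that only splits them can guarantee a ratio below $5/3$, whatever its running time. With unrestricted running time, these two bounds are also tight.

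\noindent{\bf Keywords:} Hamiltonian $p$-median problem, worst-case analysis, lower bounds, 2-factor

\section{Introduction}

Let $G=(V,E)$ be a complete graph on $n$ vertices, with nonnegative edge weights $c_e$ that obey the triangle inequality, and let $1\le p\le\lfloor n/3\rfloor$ be an integer. A 2-factor of $G$ is a collection of vertex-disjoint cycles, each on three or more vertices, that covers $V$. The Hamiltonian $p$-median problem (H$p$MP) is to find a lightest 2-factor with exactly $p$ cycles. Taking $p=1$ gives the traveling salesman problem (TSP), so the problem is NP-hard.

The H$p$MP goes back to Branco and Coelho \cite{BC}. Integer programming approaches were developed in \cite{BG,ELR,GGLPW,MMU}, and heuristics in \cite{ELR}. The closest work to ours is that of Soares and Pereira \cite{SP}, who treat the case $p\le\lceil (n-2\lceil n/5\rceil)/3\rceil$. Their algorithm starts from a minimum weight 2-factor $F$ with $q$ cycles. It merges cycles if $q>p$, with ratio 3, and splits cycles if $q<p$, with ratio 2. The ratios in their experiments are at most 1.41. They ask for better guarantees and suggest adding local search.

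For the classical TSP heuristics, guarantees have been matched by examples \cite{CN,RSL}, and the value of optimizing their free choices has been studied \cite{DT}. We know of no such analysis for the algorithm of \cite{SP}. Its ratios might be improved by a sharper analysis, by better choices within the algorithm, or by an entirely different way of merging and splitting the cycles of $F$. In this paper, we find the exact limit of each of these options. The results are collected in Table \ref{tab}. The upper bounds in its first column come from \cite{SP}; the other four upper bounds and all six lower bounds are proved here.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
 & \multicolumn{2}{c}{Algorithm of \cite{SP}} & Best solution that\\
\cmidrule{2-3}
Case & arbitrary choices & best choices & merges or splits $F$\\
\midrule
$q>p$ & $3$ & $5/2$ & $2$\\
$q<p$ & $2$ & $5/3$ & $5/3$\\
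\bottomrule
\end{tabular}
\caption{Suprema of the ratio to the optimum over metric instances with $p\le\lceil n/5\rceil$.}
\label{tab}
\end{table}

We also show that the output can have ratio arbitrarily close to 2 while admitting no improving exchange of up to $n/12$ edges. Our lower bounds use no complexity assumption. They are limits of a method, and do not show that the H$p$MP itself is hard to approximate.

Section \ref{sec:alg} describes the algorithm and proves the upper bounds. Section \ref{sec:inst} constructs the instances that match them. Section \ref{sec:conc} closes with open questions.

\section{The Algorithm and Its Best Choices}\label{sec:alg}

We first fix some notation. For a subgraph or edge multiset $S$, let $c(S)$ be its total weight. A \emph{solution} is a 2-factor with $p$ cycles, and $H^*$ is an optimal solution. Throughout, $F$ is a minimum weight 2-factor and $q$ is its number of cycles. In particular, $c(F)\le c(H^*)$.

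A solution $H$ \emph{merges} $F$ if the vertex set of each cycle of $F$ lies within one cycle of $H$. It \emph{splits} $F$ if the vertex set of each cycle of $H$ lies within one cycle of $F$. These conditions restrict vertex sets only, so $H$ need not use any edge of $F$.

Algorithm \ref{alg} restates the method of \cite{SP}. We take its spanning tree to be a minimum one, as the analysis there requires.

\begin{algorithm}[htbp]
\begin{algorithmic}[1]
\State Compute a minimum weight 2-factor $F$. If $q=p$, return $F$.
\If{$q>p$}
  \State Let $T$ be a minimum spanning tree of $G$ without its $p-1$ heaviest edges.
  \State\label{st:scan} Starting from $A=\emptyset$, scan the edges of $T$. Put an edge in $A$ if it joins two components of $F\cup A$. Stop when $p$ components remain.
  \State Let $M$ consist of $F$ and two copies of $A$.
\Else
  \State\label{st:cut} Starting from $F$, repeat $p-q$ times: pick a component with $k\ge6$ vertices, which is a cycle or path $v_1,\dots,v_k$, and cut it into the paths $v_1,v_2,v_3$ and $v_4,\dots,v_k$.
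  \State Let $M$ consist of two copies of the remaining edges.
\EndIf
\State\label{st:euler} Return the solution $H$ that lists each component of $M$ in order of first appearance on an Eulerian tour.
\end{algorithmic}
\caption{The algorithm of Soares and Pereira \cite{SP}.}
\label{alg}
\end{algorithm}

The output merges or splits $F$, and $c(H)\le c(M)$ by the triangle inequality. If $p\le\lceil n/5\rceil$, step \ref{st:cut} never gets stuck, because fewer than $n/5$ components cannot all have at most five vertices. Since $c(T)\le c(H^*)$, every execution then has ratio at most 3 if $q>p$, and at most 2 if $q<p$ \cite{SP}.

An \emph{execution} is determined by the choice of $F$ and $T$, the scanning order, the cuts, and the Eulerian tours. We now specify some of these choices.

\subsection{The case $q>p$}

We will scan $T$ from its lightest edge to its heaviest. The gain comes from the fact that $F$ can be heavy only if there are isolated vertices or pairs of vertices. Their cycles must visit other vertices, so $F$ already makes some of the connections that $A$ would otherwise pay for.

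For $r>0$, let $G_r$ be the graph on $V$ formed by the edges of weight less than $r$. Let $\kappa(r)$ be its number of components. Call a vertex set \emph{small} if it has at most two elements, and let $s(r)$ be the number of small components of $G_r$. If $N_S(r)$ denotes the number of edges of $S$ with weight at least $r$, then
\begin{equation}\label{eq:int}
c(S)=\int_0^\infty N_S(r)\,dr .
\end{equation}

\begin{lemma}\label{lem:level}
For every $r>0$, we have $N_{H^*}(r)\ge\max\{s(r),\,\kappa(r)-p\}$.
\end{lemma}
\begin{proof}
Let $X$ be the set of edges of $H^*$ between different components of $G_r$. Each has weight at least $r$. No cycle fits inside a small component, so at least two edges of $X$ leave each small component. An edge leaves only two components, which gives $|X|\ge s(r)$. Moreover, $G_r\cup X$ has at most $p$ components, which gives $|X|\ge\kappa(r)-p$.
\end{proof}

The next proof uses the greedy forest of Imieli\'nska, Kalantari and Khachiyan \cite{IKK}.

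\begin{lemma}\label{lem:small}
We have $c(F)\le 2\int_0^\infty s(r)\,dr$.
\end{lemma}
\begin{proof}
Run Kruskal's algorithm on $G$, and call its current components \emph{blocks}. Whenever an edge joins two blocks of which at least one is small, put it in a forest $K$ on $V$. By induction, each small block is a component of $K$, and each other block is a union of components of $K$ with at least three vertices each. Thus, the final $K$ has no small component. Doubling and shortcutting it yields a 2-factor, so $c(F)\le2c(K)$.

The number of small blocks never increases, and it decreases whenever an edge enters $K$. Once all edges lighter than $r$ have been processed, there are $s(r)$ small blocks. Hence $N_K(r)\le s(r)$, and (\ref{eq:int}) completes the proof.
\end{proof}

\begin{theorem}\label{thm:52}
If $q>p$ and step \ref{st:scan} scans $T$ in nondecreasing order of weight, then
\[
c(H)\le 2c(H^*)+\tfrac12c(F)\le\tfrac52c(H^*).
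\]
\end{theorem}
\begin{proof}
We claim that, for every $r>0$,
\begin{equation}\label{eq:key}
N_A(r)+\tfrac12s(r)\le N_{H^*}(r).
\end{equation}
If $N_A(r)=0$, this follows from Lemma \ref{lem:level}. Otherwise, $T$ has an edge of weight at least $r$, so it retains every edge of the minimum spanning tree that is lighter than $r$. These lighter edges have the same components as $G_r$, and they are all scanned before the first edge of weight at least $r$. At that moment, $F\cup A$ therefore has the same components as $F\cup G_r$. If there are $\kappa'$ of them, then $N_A(r)=\kappa'-p$.

Every small component of $G_r$ is joined to another component by an edge of $F$. A component of $F\cup G_r$ made of $j\ge2$ components of $G_r$ contributes $j-1\ge j/2$ to $\kappa(r)-\kappa'$. Consequently, $\kappa'\le\kappa(r)-s(r)/2$. This gives $N_A(r)+s(r)/2\le\kappa(r)-p$, and Lemma \ref{lem:level} yields (\ref{eq:key}).

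Integrating (\ref{eq:key}) and using Lemma \ref{lem:small}, we obtain $c(A)+c(F)/4\le c(H^*)$. The theorem follows from $c(H)\le c(F)+2c(A)$.
\end{proof}

A better merged solution always exists, although our construction of it uses $H^*$.

\begin{proposition}\label{pro:merge}
If $q>p$, some solution that merges $F$ has weight at most $c(F)+c(H^*)\le2c(H^*)$.
\end{proposition}
\begin{proof}
Start with the multigraph $M=F$, and process the cycles $C$ of $H^*$ in turn until $M$ has $p$ components. Suppose that $M$ has $p+d$ components, with $d\ge1$, and that $C$ meets $j$ of them. If $j=1$, skip $C$. Otherwise, select $\min\{j,d+1\}$ of these components and one vertex of $C$ in each. Shortcut $C$ to a closed walk on the selected vertices, and add this walk to $M$. The added weight is at most $c(C)$, all degrees stay even, and at least $p$ components remain.

If more than $p$ components remain after this step, then $C$ lies within a single component. This cannot happen for all $p$ cycles of $H^*$, since they cover $V$. The process therefore reaches exactly $p$ components, and shortcutting their Eulerian tours gives the solution.
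\end{proof}

\subsection{The case $q<p$}

Here the gain comes from choosing where the cutting of each cycle starts.

\begin{lemma}\label{lem:rot}
Let $C$ be a cycle on $k$ vertices, and let $j\ge1$ satisfy $3j+3\le k$. There is a cyclic numbering $v_1,\dots,v_k$ of $C$ for which the $j$ triangles $(v_{3i-2},v_{3i-1},v_{3i})$, $1\le i\le j$, and the cycle $(v_{3j+1},\dots,v_k)$ have total weight at most
\[
\min\left\{1+\frac{4j}{k},\ \frac53\right\}c(C).
\]
\end{lemma}
\begin{proof}
Fix a direction on $C$ and choose $v_1$ uniformly at random. Each edge $\{v_i,v_{i+1}\}$ has expected weight $c(C)/k$. Each triangle weighs at most twice its two edges on $C$. The last cycle weighs at most $c(C)$, being a shortcut of $C$. It also weighs at most twice the path $v_{3j+1},\dots,v_k$, which has $k-3j-1$ edges. The expected total is therefore at most
\[
\frac{c(C)}{k}\,\min\{k+4j,\ 2k-2j-2\}.
\]
Finally, this minimum is at most $\frac13(k+4j)+\frac23(2k-2j-2)<\frac53k$.
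\end{proof}

\begin{theorem}\label{thm:53}
If $q<p\le\lceil n/5\rceil$, the choices in steps \ref{st:cut} and \ref{st:euler} can be made in $O(n^2)$ time so that
\[
c(H)\le\min\left\{1+\frac{4(p-1)}{n},\ \frac53\right\}c(F).
\]
\end{theorem}
\begin{proof}
Let the cycles of $F$ have $k_1,\dots,k_q$ vertices, and put $\alpha=(p-1)/n<1/5$. The integer $\sum_i(\lfloor\alpha k_i\rfloor+1)$ exceeds $\alpha n=p-1$. We can thus choose integers $0\le j_i\le\alpha k_i$ with $\sum_i(j_i+1)=p$. They satisfy
\[
j_i+1\le\lceil k_i/5\rceil\le\lfloor k_i/3\rfloor .
\]
The last inequality is immediate for $k_i\in\{3,4\}$, and follows from $\lfloor k_i/3\rfloor\ge(k_i-2)/3\ge k_i/5$ for $k_i\ge5$.

Leave the $i$th cycle uncut if $j_i=0$. Otherwise, try its $k_i$ starting vertices in Lemma \ref{lem:rot} with $j=j_i$, and keep the best. This is an execution of Algorithm \ref{alg}, in which the Eulerian tours go twice around each uncut cycle and start at an end of each doubled path. Summing the bounds of Lemma \ref{lem:rot} gives the result.
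\end{proof}

\section{Worst-Case Instances}\label{sec:inst}

We describe an instance by a finite metric space $(S,d)$ of \emph{sites}, each holding one or more vertices. The weight of an edge is the distance between the sites of its ends. Except in Proposition \ref{pro:range}, all instances have $p\le n/5$, so they lie in the range treated in \cite{SP}.

Edges inside a site have weight zero, but this is only a convenience. Adding the same small $\delta>0$ to all weights preserves the triangle inequality and the order of the edges, and adds $n\delta$ to every 2-factor. Table \ref{tab} is therefore the same for positive weights.

We need two tools. The first identifies the minimum 2-factors. It is the usual dual bound from disjoint balls around sites; see, e.g., \cite{GW}. As before, a site is small if it holds at most two vertices.

\begin{lemma}\label{lem:force}
Let $\rho>0$. Put $y(x)=\rho$ for each of the $\ell$ small sites, and $y(x)=0$ for the other sites. Suppose that $d(x,x')\ge y(x)+y(x')$ for all $x\ne x'$, and call the pair \emph{tight} if equality holds. If some 2-factor weighs $2\rho\ell$, then it is minimum, and in every minimum 2-factor all edges between different sites join tight pairs.
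\end{lemma}
\begin{proof}
In any 2-factor, at least two edges leave each small site. Summing $d(x,x')\ge y(x)+y(x')$ over its edges between different sites shows that it weighs at least $2\rho\ell$. Equality requires equality for each of these edges.
\end{proof}

The second tool applies when $d$ is the shortest path metric of a connected network on $S$ with at most one circuit. We call the edges of this network \emph{links}. Replacing each edge of a cycle of $G$ by a fixed shortest path gives a closed walk of the same length. The cycle \emph{winds} if the network has a circuit and the walk uses all of its links.

\begin{lemma}\label{lem:wind}
Suppose that all links have length at least $\lambda$. If $b$ cycles together meet $\nu$ sites and none of them winds, their total weight is at least $2\lambda(\nu-b)$.
\end{lemma}
\begin{proof}
The links used by one of the walks form a tree, and the walk traverses each of them at least twice. A cycle meeting $\nu_i$ sites thus weighs at least $2\lambda(\nu_i-1)$. Now sum, using $\sum_i\nu_i\ge\nu$.
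\end{proof}

An \emph{$m$-ring} is a circuit of $m\ge4$ links of length 1. Suppose that each of its sites holds one vertex. A cycle on these vertices weighs at least $m$ if it winds, and at least 4 in any case. By Lemma \ref{lem:wind}, any $b$ cycles that partition these vertices have total weight at least
\begin{equation}\label{eq:ring}
\min\{m+4(b-1),\ 2(m-b)\}.
\end{equation}

\subsection{Instances with $q>p$}

The first instance has two parts. On a ladder, $F$ costs almost as much as a single tour, but has many cycles. A nearby line has slightly shorter edges, and draws all the merging away from the ladder.

\begin{theorem}\label{thm:ladder}
For every $\varepsilon>0$, each of the following holds for some instance in the Euclidean plane with $p\le n/5$ and $q>p$.
\begin{itemize}
\item[(a)] Every execution of Algorithm \ref{alg} has $c(H)\ge(5/2-\varepsilon)c(H^*)>0$.
\item[(b)] Some execution has $c(H)\ge(3-\varepsilon)c(H^*)>0$.
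\end{itemize}
Both bounds persist if each cycle of $H$ is replaced by an optimal tour of its vertices.
\end{theorem}
\begin{proof}
Let $m\ge3$ and $\rho=1-1/m$. The \emph{ladder} has the sites $(x,0)$ and $(x,2\rho)$ for $x=1,\dots,2m$. Each holds two vertices if $x$ is odd, and three if $x$ is even. The \emph{line} has the sites $(i\rho,5)$ for $i=1,\dots,4m$, each holding five vertices. Thus, there are $8m$ sites and $n=30m$ vertices. Set $p=4m+1$. One tour around the ladder and one cycle inside each site of the line give
\[
c(H^*)\le2(2m-1)+4\rho\le4m+2.
\]

In Lemma \ref{lem:force}, the only tight pairs are the $m$ columns of the ladder with $x$ odd. A 4-cycle of weight $4\rho$ on each such column, and a cycle inside each other site, attain the bound $4\rho m$. A set of at most five vertices cannot contain two disjoint cycles, so every minimum 2-factor has exactly these vertex sets. In particular, $q=7m$ and $c(H^*)>0$.

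The least distance between two sites is $\rho$, and it occurs only between consecutive sites of the line. The forest $T$ has $n-p=(n-8m)+(4m-1)$ edges. It must therefore consist of a spanning tree of each site and one edge between each two consecutive sites of the line. Only the latter edges join different cycles of $F$, and step \ref{st:scan} takes $q-p=3m-1$ of them.

Hence, the vertex sets of $H$ include the $m$ odd columns, and runs of consecutive sites of the line whose diameters sum to $(3m-1)\rho$. Any tour of a set weighs at least twice its diameter. However these sets are routed,
\[
c(H)\ge4\rho m+2\rho(3m-1)=(10m-2)\rho .
\]
Taking $m$ large proves (a).

For (b), put six vertices in each site of the ladder with $x$ even, and let $F$ have two triangles there. The bound on $c(H^*)$ and the description of $T$ are unchanged. Now $q=9m$, so step \ref{st:scan} takes $5m-1$ edges. It may take all $4m-1$ edges of weight $\rho$, followed by $m$ edges of weight zero that each join two triangles. Then $c(H)\ge4\rho m+2\rho(4m-1)=(12m-2)\rho$, again for any routing.
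\end{proof}

Theorem \ref{thm:52} is also tight for the TSP, if ties and the Eulerian tour are unfavorable. Take the ladder of part (a) alone, with $p=1$. For odd $x$, let the cycle of $F$ on column $x$ be $(a_x,a'_x,b'_x,b_x)$, where the primed vertices are on top. Let the unit edges of $T$ meet this column at $a_x$ and $a'_x$. A scan in nondecreasing order may take the whole bottom row, and then the edge to the right of each $a'_x$. One Eulerian tour then lists, for $x=1,3,\dots,2m-1$ in turn, the vertices $a_x,a'_x$, the site $(x+1,2\rho)$, the vertices $b'_x,b_x$, and the site $(x+1,0)$. The output weighs $(4\rho+2)m+2(2m-1)=10m-6$, whereas $c(H^*)\le4m+2$.

We next allow any way of merging, and even some departures from it. A solution \emph{breaks} a cycle of $F$ if it distributes the vertices of that cycle over two or more of its own cycles. The solutions that merge $F$ are those that break no cycle.

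\begin{theorem}\label{thm:pendant}
For every $m\ge3$, there is an instance with $n=7m$ and $p=m+1$ in which every minimum 2-factor $F$ has $q>p$ and positive weight, and every solution $H$ that breaks at most $t$ cycles of $F$ satisfies
\[
c(H)\ge\left(2-\frac{t+3}{m}\right)c(H^*).
\]
\end{theorem}
\begin{proof}
Let $\rho=1-1/m$. Take a $2m$-ring with sites $u_1,w_1,\dots,u_m,w_m$, in this order, and attach a new site $z_i$ to each $u_i$ by a link of length $\rho$. Each $u_i$ holds one vertex, and each $w_i$ and $z_i$ holds three. A tour of the ring and a triangle inside each $z_i$ give $c(H^*)\le2m$.

In Lemma \ref{lem:force}, the tight pairs are the pairs $u_i,z_i$. A 4-cycle on each such pair and a triangle inside each $w_i$ attain the bound $2\rho m$. Every minimum 2-factor has these vertex sets, so $q=2m>p$.

If no cycle of $H$ winds, Lemma \ref{lem:wind} gives $c(H)\ge2\rho(3m-p)=2\rho(2m-1)$. If some cycle winds, the links of the ring contribute at least $2m$ to $c(H)$. In addition, at least $m-t$ of the 4-cycles are not broken, and for each of them the link $u_iz_i$ is traversed at least twice. Thus, $c(H)\ge2m+2\rho(m-t)$. In both cases,
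\[
c(H)\ge2\rho(2m-1-t)\ge2m\left(2-\frac{t+3}{m}\right).
\]
The claim follows from $c(H^*)\le2m$ if the last factor is nonnegative, and is trivial otherwise.
\end{proof}

With $t=0$, this matches Proposition \ref{pro:merge}. More generally, any algorithm with ratio $2-\varepsilon$ must break at least $\varepsilon n/7-3$ cycles of $F$ on these instances.

\subsection{Instances with $q<p$}

Splitting a ring is expensive by (\ref{eq:ring}). In the first two instances below, the optimum avoids this expense by mixing vertices from different cycles of $F$.

\begin{theorem}\label{thm:split}
For every $\varepsilon>0$, each of the following holds for some instance with $q<p\le n/5$ and $c(H^*)>0$.
\begin{itemize}
\item[(a)] Every solution that splits a minimum 2-factor weighs at least $(5/3-\varepsilon)c(H^*)$.
\item[(b)] Every solution that splits a minimum 2-factor weighs at least $(1+4(p-2)/n-\varepsilon)c(H^*)$. Here, any even $n$ and any $p$ with $3\le p\le n/12$ may be prescribed.
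\item[(c)] Some execution of Algorithm \ref{alg} has $c(H)\ge(2-\varepsilon)c(H^*)$.
\end{itemize}
\end{theorem}
\begin{proof}
In all three parts, each site of a ring holds one vertex, and Lemma \ref{lem:force} is applied with $\rho=1/2$. The tight pairs will be exactly the links of the rings. Hence, every minimum 2-factor consists of the rings and of cycles inside the other sites.

(a) Let $a\ge3$. Take a $12a$-ring and a path of $3a$ sites with links of length $\eta>0$. Join them by one link of length 1, and put five vertices in each site of the path. Then $n=27a$ and $q=3a+1$. Set $p=5a+1\le n/5$. Keeping the ring and dividing the other $15a$ vertices into $5a$ triangles gives $c(H^*)\le12a+1$, if $\eta$ is small enough.

A 5-cycle cannot be split. A solution that splits $F$ must therefore divide the ring into $2a+1$ cycles. By (\ref{eq:ring}), it weighs at least $\min\{20a,20a-2\}=20a-2$. Now take $a$ large.

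(b) Take two copies of an $m$-ring, with $m=n/2$. The distance between sites of different copies is the ring distance between their positions, plus $1+\eta$. Then $q=2$. Divide the $m$ positions into $p$ intervals with at least two positions each. The two copies of an interval with $k$ positions have a tour of weight $2k+2\eta$, so $c(H^*)\le n+2\eta p$.

A solution that splits $F$ divides the rings into $b_1$ and $b_2$ cycles, where $b_1+b_2=p\le m/6$. For $b\le m/6$, the minimum in (\ref{eq:ring}) equals $m+4(b-1)$. The solution thus weighs at least $n+4(p-2)$. Now take $\eta$ small.

(c) Take a $2h$-ring $v_1,\dots,v_{2h}$ with $h\ge5$, and $p=2$. The cycles $(v_1,v_2,v_3)$ and $(v_4,\dots,v_{2h})$ give $c(H^*)\le2h+4$. Step \ref{st:cut} may produce these same vertex sets. If the Eulerian tour of the long path starts at $v_h$ and first runs to $v_{2h}$, the second cycle of $H$ is
\[
(v_h,v_{h+1},\dots,v_{2h},v_{h-1},v_{h-2},\dots,v_4).
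\]
It weighs $h+(h-1)+(h-5)+(h-4)=4h-10$. Now take $h$ large.
\end{proof}

This completes Table \ref{tab}. Part (b) also shows that, for even $n$ and $3\le p\le n/12$, the factor in Theorem \ref{thm:53} is within $4/n$ of the best that any splitting rule can guarantee.

\subsection{Local search and larger values of $p$}

We finally consider two extensions proposed in \cite{SP}. The first is local search. For the TSP, Rosenkrantz, Stearns and Lewis \cite{RSL} constructed tours of ratio close to 2 that resist exchanges of linearly many edges. Algorithm \ref{alg} can be forced to return a solution of this kind.

\begin{proposition}\label{pro:local}
For every $m\ge5$, there is an instance with $n=6m$ and $p=m+1$ on which every execution of Algorithm \ref{alg} has $c(H)\ge2(1-1/m)^2c(H^*)>0$, and every solution lighter than $H$ has more than $n/12$ edges outside $H$.
\end{proposition}
\begin{proof}
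Let $\rho=1-1/m$. Take an $m$-ring and a path of $m$ sites with links of length $\rho$. Join them by one link of length $2m$, and put three vertices in every site. The only 2-factor of weight zero consists of the $2m$ triangles, so it is $F$, and $c(H^*)>0$. Touring the ring and keeping the other triangles gives $c(H^*)\le m$.

The forest $T$ has $2m-p=m-1$ edges of positive weight, one for each link of the path, and step \ref{st:scan} takes them all. Thus, $H$ consists of the triangles of the ring and a tour of the path. This tour weighs at most $c(M)=2\rho(m-1)$, and at least twice the diameter of the path. Hence $c(H)=2\rho(m-1)$, which gives the ratio.

Suppose that a solution $H'$ is lighter than $H$ and has at most $m/2$ edges outside $H$. Since $c(H')<2m$, it has no edge between the ring and the path. All its edges between different sites of the ring are outside $H$, so it has $b\ge m/2$ cycles on the ring. By Lemma \ref{lem:wind}, applied to the ring alone, they weigh at least $\min\{m,2(m-b)\}=2(m-b)$. The $p-b$ cycles on the path weigh at least $2\rho(m-p+b)=2\rho(b-1)$. Together, $c(H')\ge2\rho(m-1)$, a contradiction.
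\end{proof}

The second extension is to larger $p$. The limit $\lceil n/5\rceil$ used here equals that of \cite{SP}, except that it is one larger when $n\equiv1,2\pmod5$. The example with $n=10$ given in \cite{SP} generalizes to show that it cannot be raised further.

\begin{proposition}\label{pro:range}
Whenever $\lceil n/5\rceil<p\le\lfloor n/3\rfloor$, there is an instance in which no solution merges or splits a minimum 2-factor.
\end{proposition}
\begin{proof}
Write $n=5a+k$ with $3\le k\le7$. Take $a$ sites with five vertices and one site with $k$ vertices, at mutual distance 1. A minimum 2-factor has weight zero, so each of its cycles lies inside a site. At most $a+\lfloor k/3\rfloor=\lceil n/5\rceil$ disjoint cycles fit inside the sites. Neither splitting nor merging can therefore produce $p$ cycles.
\end{proof}

\section{Conclusion}\label{sec:conc}

We determined the worst-case ratios of the 2-factor method for the metric H$p$MP with $p\le\lceil n/5\rceil$. Better choices lower the guarantees of the algorithm of Soares and Pereira from 3 and 2 to $5/2$ and $5/3$, and no further. When cycles must be split, their idea of cutting off consecutive triangles, suitably applied, has the best ratio of any splitting rule. When cycles must be merged, a ratio below 2 by a fixed amount requires breaking linearly many cycles of the minimum 2-factor on some instances.

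Two questions remain. The first is whether a merged solution of weight at most $2c(H^*)$ can be found in polynomial time, since Proposition \ref{pro:merge} only proves that one exists. The second is to determine the last column of Table \ref{tab} in the Euclidean plane, where the ring metrics of Theorems \ref{thm:pendant} and \ref{thm:split} are not available.

\end{document}
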